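\documentclass{llncs}
\usepackage{times,amsmath,amsfonts}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\NL}{\mathcal{N}(0,I_n)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{Cumulative Step-size Adaptation\\ from Linear to Quadratic Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Cumulative step-size adaptation (CSA) steers an evolution strategy by the length of a discounted sum of its past steps. Chotard, Auger and Hansen computed the rate at which CSA increases the step-size on linear functions. We extend their theorem, with cumulation, to smooth positively homogeneous functions: in every dimension, if the step-size grows geometrically on linear functions, then step-size and distance to the optimum share one deterministic exponential rate. On convex quadratic functions of bounded condition number we prove global linear convergence in large dimension $n$, for any fixed damping and any cumulation parameter $1/n\ll c\ll 1$. The rate is bounded by an explicit function of the Hessian spectrum, and the bound is asymptotically exact when the spectrum has no outliers at its lower end.
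\end{abstract}

\keywords{CSA, evolution path, evolution strategies, linear convergence, Markov chains}

\section{Introduction}

An evolution strategy (ES) minimizes $f:\R^n\to\R$ by drawing $\lambda$ Gaussian children around a parent $X_t$, ranking them, and moving to a weighted mean of the best ones. The standard deviation $\sigma_t$ of the children is the step-size. In CSA, the step-size control of the CMA-ES \cite{HO}, past steps are summed into a path that fades at a rate $c\in(0,1]$, and $\sigma_t$ grows when this path is long. One speaks of cumulation when $c<1$.

Chotard, Auger and Hansen \cite{CAH} proved that, for the $(1,\lambda)$-CSA-ES on linear functions, $\frac1t\ln\sigma_t$ tends to an explicit constant $\Delta$. They left open the behaviour of $X_t$ with cumulation. Following the Markov chain method of \cite{AH}, Tour\'e, Auger and Hansen \cite{TAH} showed for $c=1$ that $\Delta>0$ implies the existence of a rate on smooth scaling-invariant functions, without determining its sign. Gissler \cite[Theorem 2.2]{G26} recently obtained the sign on convex quadratic functions, again for $c=1$, when the mean is moved with a small learning rate and the damping is large. For the CMA-ES, irreducibility is known with cumulation \cite{GWAH}, and linear convergence on ellipsoids is proved in \cite{G24}, to our knowledge without cumulation for the step-size. The order of the rate in $n$ is known for the elitist $(1+1)$-ES \cite{MFSA}. For CSA with cumulation, rates were predicted by Arnold and Beyer on the sphere \cite{AB} and by Beyer and Hellwig on ellipsoids \cite{BH}, from mean value equations that neglect fluctuations.

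In this paper we keep the cumulation, use no learning rate, and allow any damping. We also allow recombination and the unsquared step-size rule used in practice, which \cite{CAH,TAH,G26} replace by a squared one. We prove that a rate exists on homogeneous functions in every dimension. We then prove that it is negative on convex quadratic functions in large dimension, and we compute its leading term. On the sphere this establishes the noise-free prediction of \cite{AB}. We know of no earlier proof of linear convergence for the CSA-ES with cumulation.

Section~\ref{sec:algo} defines the algorithm. Sections~\ref{sec:lin}, \ref{sec:hom} and \ref{sec:quad} treat linear, homogeneous and quadratic functions, the main results being Theorems~\ref{th:hom} and~\ref{th:quad}. Section~\ref{sec:sum} sums up and says what remains open.

\paragraph*{Notations}
We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|Y\|_k=(\E\|Y\|^k)^{1/k}$. The expectation given everything before the sampling of iteration $t$ is $\E_t$. The order statistics of $\lambda$ independent standard normal variables are $\mathcal N_{1:\lambda}\le\dots\le\mathcal N_{\lambda:\lambda}$. Constants $C$ may change from line to line.

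\section{The $(\mu/\mu_w,\lambda)$-CSA-ES}\label{sec:algo}

Fix $\lambda\ge2$, a damping $d>0$, and weights $w_1\ge\dots\ge w_\lambda\ge0$ that sum to one and are not all equal. The $(1,\lambda)$-ES has $w=(1,0,\dots,0)$. Put $a=1-c$ and $b=\sqrt{c(2-c)}$, so that $a^2+b^2=1$ and $c\le b^2\le2c$.

At iteration $t$ the children are $X_t+\sigma_tU_{t,i}$, $1\le i\le\lambda$, with independent $U_{t,i}\sim\NL$. Let $U_{t,i:\lambda}$ belong to the child with the $i$th smallest $f$-value, and let $\xi_t=\sum_iw_iU_{t,i:\lambda}/\|w\|$ be the selected step. The update is
\[
X_{t+1}=X_t+\|w\|\sigma_t\xi_t,\qquad p_{t+1}=ap_t+b\xi_t,\qquad \sigma_{t+1}=\sigma_t\,\eta(p_{t+1}).
\]
All our results hold for both the standard and the squared rule,
\[
\ln\eta(p)=\frac cd\Big(\frac{\|p\|}{\E\|\NL\|}-1\Big)
\quad\text{and}\quad
\ln\eta(p)=\frac c{2d}\Big(\frac{\|p\|^2}n-1\Big).
\]
The initial values $X_0,p_0\in\R^n$ and $\sigma_0>0$ are arbitrary. Only ranks are used, so every result extends to $\varphi\circ f$ with $\varphi$ strictly increasing. By translation we place the optimum, if any, at $0$. All functions below have negligible level sets, so ties have probability zero.

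\paragraph{Preliminary results on the selected step.}

\begin{lemma}\label{lm:dom}
Given the past, $\xi_t$ has a density bounded by $\lambda!$ times that of $\NL$. For $k\ge1$, $v\in\R^n$ and $A$ symmetric, with $C$ depending only on $k$ and $\lambda$,
\begin{equation}\label{eq:mom}
(\E_t|\ip v{\xi_t}|^k)^{1/k}\le C\|v\|,\qquad
(\E_t|\ip{\xi_t}{A\xi_t}-\Tr A|^k)^{1/k}\le C\sqrt n\,\|A\|.
\end{equation}
Moreover $\sup_t\|p_t\|_k<\infty$. For each unit vector $v$, almost surely $\|\xi_t\|\le t$ and $|\ip v{X_{t+1}}|\ge\sigma_t/t^2$ for all large $t$.
\end{lemma}

\begin{proof}
The step $\xi_t$ is one of the $\lambda!$ vectors $\sum_iw_iU_{t,\tau(i)}/\|w\|$, $\tau$ a permutation, and each of them is standard normal. This gives the density bound, and \eqref{eq:mom} follows from the Gaussian case. The moment bound on $p_t$ follows from $\|p_t\|\le a^t\|p_0\|+b\sum_{j<t}a^j\|\xi_{t-1-j}\|$. By the density bound, each of the last two inequalities fails with probability $O(t^{-2})$, so the Borel--Cantelli lemma applies.
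\qed\end{proof}

We will twice use the following fact. If $Y$ and $Y'$ have the same law and $Y'-Y$ is integrable, then
\begin{equation}\label{eq:cob}
\E(Y'-Y)=0.
\end{equation}
To see it, truncate both variables at $\pm M$ and use dominated convergence.

\section{Divergence rate on linear functions}\label{sec:lin}

Let $f(x)=\ip gx$ with $\|g\|=1$, and put
\[
\zeta=\sum_iw_i\mathcal N_{i:\lambda}/\|w\|,\qquad e_w=-\E\zeta .
\]
Chebyshev's sum inequality gives $e_w>0$. As in \cite{CAH}, the $\xi_t$ are i.i.d., each distributed as $\zeta g$ plus an independent standard normal vector of $g^\perp$. The path therefore has an ergodic stationary version $\tilde p_t=b\sum_{j\ge0}a^j\xi_{t-1-j}$. Define
\[
\Delta=\E\ln\eta(\tilde p_0),
\]
which does not depend on $g$. Since $\E\ip g{\tilde p_0}^2=\E\zeta^2-e_w^2+e_w^2b^2/c^2$, the squared rule has
\begin{equation}\label{eq:Delta}
\Delta=\frac1{2dn}\Big(2(1-c)e_w^2+c(\E\zeta^2-1)\Big).
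\end{equation}
For the $(1,\lambda)$-ES this is the constant of \cite{CAH}, shown there to be positive if $c<1$ or $\lambda\ge3$. The next theorem recovers their result and adds the divergence of $X_t$.

\begin{theorem}\label{th:lin}
On linear functions, for $0<c\le1$, $\frac1t\ln\sigma_t\to\Delta$ almost surely and in $L^1$. If $\Delta>0$, then $\frac1t\ln|f(X_t)|$ and $\frac1t\ln\|X_t\|$ also tend to $\Delta$ almost surely.
\end{theorem}

\begin{proof}
We have $p_t-\tilde p_t=a^t(p_0-\tilde p_0)$, hence
\begin{equation}\label{eq:forget}
|\ln\eta(p_t)-\ln\eta(\tilde p_t)|\le Ca^t\|p_0-\tilde p_0\|(1+\|p_t\|+\|\tilde p_t\|).
\end{equation}
This tends to $0$ almost surely by Lemma~\ref{lm:dom}, so the ergodic theorem gives $\frac1t\ln\sigma_t\to\Delta$. The sequence is bounded in $L^2$, so it also converges in $L^1$. Finally, for large $t$,
\[
\sigma_t/t^2\le|f(X_{t+1})|\le\|X_{t+1}\|\le\|X_0\|+\sum_{j\le t}\sigma_j\|\xi_j\| .
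\]
The left side has exponential rate $\Delta$, and the right side has rate at most $\Delta$ if $\Delta>0$.
\qed\end{proof}

\section{Rate of the CSA-ES with cumulation on homogeneous functions}\label{sec:hom}

From now on $0<c<1$. In this section we assume:
\begin{itemize}
\item[(H)] $f(ux)=uf(x)$ for all $u\ge0$, and $f$ is positive and $C^1$ on $\R^n\setminus\{0\}$.
\end{itemize}
The sublevel sets need not be convex. Up to an increasing transformation, (H) covers the $C^1$ scaling-invariant functions with a unique minimizer studied in \cite{TAH}. Indeed, these have the form $\varphi\circ f$ with $f$ continuous and homogeneous of degree one \cite{TGAH}. Then $f$ is $C^1$ near a level where $\varphi'>0$, hence everywhere off $0$.

Put $Z_t=X_t/(\|w\|\sigma_t)$. The children are ranked like the points $Z_t+U_{t,i}/\|w\|$, and
\[
Z_{t+1}=(Z_t+\xi_t)/\eta(p_{t+1}).
\]
Thus $(Z_t,p_t)$ is a Markov chain on $\R^{2n}$. It is weak Feller, because for each $z$ the ranking is almost surely constant in a neighbourhood of $z$.

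\subsubsection{Study of the Markov chain $(Z_t,p_t)$}
One transition reaches only an $n$-dimensional set, but two transitions fill the space.

\begin{lemma}\label{lm:two}
From any state $(z,p)$, the law of $(Z_2,p_2)$ is equivalent to Lebesgue measure.
\end{lemma}

\begin{proof}
The sorted points $y_i=z+U_{0,i:\lambda}/\|w\|$ have a positive density on the open set $O=\{f(y_1)<\dots<f(y_\lambda)\}$, and $z+\xi_0=\sum_iw_iy_i$. For $y\ne0$ the fibre $\{\sum_iw_iy_i=y\}$ meets $O$: take $y_i=u_iy$ with $0<u_1<\dots<u_\lambda$ and $\sum_iw_iu_i=1$. By Fubini's theorem, $\xi_0$ has an almost everywhere positive density, whatever $z$ is. So the law of $(p_1,p_2)$ is equivalent to Lebesgue measure. Substituting $b\xi_t=p_{t+1}-ap_t$ twice gives
\[
bZ_2=\frac{G(p_1)+p_2}{\eta(p_2)},\qquad G(u)=\frac{bz-ap+u}{\eta(u)}-au .
\]
It remains to show that a Borel set $B$ is null if and only if $G^{-1}(B)$ is null.

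The map $u\mapsto G(u)+au$ is bounded and continuous, and $a>0$. So $G$ is onto, by Brouwer's theorem. It is also locally Lipschitz. Hence $B=G(G^{-1}(B))$ is null whenever $G^{-1}(B)$ is. Conversely, the Jacobian determinant of $G$ is real analytic off $0$ and tends to $(-a)^n\neq0$ at infinity, so it vanishes only on a null set. Thus $G$ is a local diffeomorphism at almost every point, and preimages of null sets are null.
\qed\end{proof}

\begin{lemma}[{\cite[Theorem 12.1.2]{MT}}]\label{lm:MT}
If a weak Feller chain $(\Phi_t)$ on $\R^m$ has no invariant probability, then $\frac1T\sum_{t<T}\Pr(\Phi_t\in K)\to0$ for every compact $K$ and every initial state.
\end{lemma}

The idea that growth of the step-size on linear functions stabilizes the chain comes from \cite{TAH}. With cumulation the growth appears only after the path has forgotten its past, so we look several steps ahead.

\begin{lemma}\label{lm:inv}
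If $\Delta>0$, the chain $(Z_t,p_t)$ has an invariant probability $\pi$.
\end{lemma}

\begin{proof}
Let $\ell_t=\ln(1+\|Z_t\|)$. Then
\begin{equation}\label{eq:ell}
|\ell_{t+1}-\ell_t|\le\|\xi_t\|+|\ln\eta(p_{t+1})|.
\end{equation}
Let $u_j(z,p)$ be the expectation of $\ell_{j+1}-\ell_j$ from the state $(z,p)$. By \eqref{eq:ell}, $|u_j(z,p)|\le C(1+\|p\|^2)$. We claim that, for fixed $j$ and uniformly for bounded $p$,
\begin{equation}\label{eq:far}
u_j(z,p)\le-\Delta+Ca^j(1+\|p\|^2)+o(1)\qquad\text{as }\|z\|\to\infty,
\end{equation}
with $C$ independent of $j$.

By compactness it suffices to consider a sequence of initial states along which $\|z\|\to\infty$, $z/\|z\|\to v$ and $p$ converges. Drive all these chains by the same samples. Given the samples, $\xi_i$ and $\ln\eta(p_{i+1})$ stay bounded for $i\le j$, so $Z_0,\dots,Z_{j+1}$ all tend to infinity in the direction $v$. The gradient $\nabla f$ is continuous and homogeneous of degree zero, hence $f(Z_i+y)-f(Z_i)\to\ip{\nabla f(v)}y$ for every $y$. Also $\nabla f(v)\ne0$, since $\ip{\nabla f(v)}v=f(v)>0$. Almost surely, the first $j+1$ rankings are therefore eventually those of this linear function. So $\ell_{j+1}-\ell_j$ tends to $-\ln\eta(p_{j+1})$, computed on the linear function. Dominated convergence and \eqref{eq:forget} give \eqref{eq:far}.

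Suppose there is no invariant probability, and start from $(0,0)$. We have $\sup_t\|p_t\|_4<\infty$, so Lemma~\ref{lm:MT} and \eqref{eq:far} yield
\[
\limsup_{T\to\infty}\frac{\E\ell_{T+j}-\E\ell_j}T=\limsup_{T\to\infty}\frac1T\sum_{t<T}\E u_j(Z_t,p_t)\le-\Delta+Ca^j .
\]
For large $j$ the right side is negative, which contradicts $\ell_t\ge0$.
\qed\end{proof}

\begin{theorem}\label{th:hom}
Let $f$ satisfy {\rm(H)}, let $n\ge1$, $0<c<1$, $d>0$, and suppose $\Delta>0$. Then $\pi$ is unique and ergodic, and from every initial condition
\[
\lim_{t\to\infty}\frac1t\ln\|X_t\|=\lim_{t\to\infty}\frac1t\ln\sigma_t=r:=\E_\pi\ln\eta(p)\qquad\text{almost surely.}
\]
The second limit also holds in $L^1$. For the $(1,\lambda)$-CSA-ES with the squared rule, the condition $\Delta>0$ holds for every $\lambda\ge2$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lm:two} every invariant probability is equivalent to Lebesgue measure. Distinct ergodic ones are mutually singular, so $\pi$ is unique and ergodic. Under $\pi$ the path has moments of all orders, since $p_t-a^tp_0$ is bounded in every $L^k$. The ergodic theorem, \eqref{eq:ell} and \eqref{eq:cob} give $\frac1t\ln\sigma_t\to r$ and $\ell_t/t\to0$ almost surely, from $\pi$-almost every state. By Lemma~\ref{lm:two} this holds from every state. Hence $\limsup\frac1t\ln\|X_t\|\le r$, and Lemma~\ref{lm:dom} gives $\liminf\frac1t\ln\|X_t\|\ge r$. Convergence in $L^1$ follows as in Theorem~\ref{th:lin}. The last sentence was recalled after \eqref{eq:Delta}.
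\qed\end{proof}

\section{Convergence rate on convex quadratic functions}\label{sec:quad}

We now determine the sign and size of $r$ on $\frac12\ip x{Hx}$, whose square root satisfies (H). Rescaling $H$ changes nothing, so we normalize its trace. We fix $\lambda,w,d$ and $\kappa\ge1$, let $n\to\infty$, and assume:
\begin{itemize}
\item[(Q)] $H=H_n$ is symmetric, $\Tr H=n$, and its eigenvalues lie in $[1/\kappa,\kappa]$. The cumulation parameter $c=c_n$ satisfies $c\to0$ and $cn\to\infty$.
\end{itemize}
Put $\eps=\sqrt c+(cn)^{-1/2}$, so that $n^{-1/2}\le\eps\to0$. In this section $n$ is large, and the constants do not depend on $n$, $c$ or $H$.

For a path $p$ write $P=\|p\|/\sqrt n$, $D=\|p\|^2-n$ and
\begin{equation}\label{eq:R}
dn\ln\eta(p)=\tfrac c2D+R,\qquad |R|\le Cc\,(1+D^2/n).
\end{equation}
The squared rule has $R=0$. For the standard rule, $\E\|\NL\|=\sqrt n(1+O(1/n))$ gives $R=-\frac{cn}2(P-1)^2+O(cP)$, and the bound follows from $|P-1|\le|D|/n$.

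On linear functions the stationary path has $\E D^2\le C(n+c^{-2})$, so $\E|R|\to0$. With \eqref{eq:Delta} we get $dn\Delta\to e_w^2>0$ for both rules. Hence Theorem~\ref{th:hom} applies for large $n$.

We work with the two-sided stationary chain on the quadratic function. Symbols without index refer to time $0$, and primed symbols to time $1$. Let $B$ be the event $\{\|Z\|<\sqrt n\}$ and put
\[
z=\frac Zn,\quad g=\frac{HZ}{\|HZ\|},\quad q=\ip pg,\quad s=\frac n{\max(\|Z\|,\sqrt n)},\quad\theta=\frac{e_w}{\|Hz\|}\mathbf 1_{B^c}.
\]
Both $s$ and $\theta$ measure the step-size relative to the distance to the optimum. We have $\theta\le Cs$ and $s\le\sqrt n$, with $s=\sqrt n$ on $B$.

\subsection{Study of the selected step and of the path}

We first compare selection with selection on a linear function. Estimates of this kind appear in \cite{AAH20}.

\begin{lemma}\label{lm:step}
We have
\begin{gather}
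\|\E_0\xi+e_wg\|+\|\E_0\xi+\theta Hz\|\le \frac{Cs}{\sqrt n},\qquad\big|\E_0\|\xi\|^2-n\big|\le C(1+s),\label{eq:a}\\
\E_0\ip p{g'-g}^2\le \frac{CP^2(s+s^2)^2}n,\qquad\E_0\ip\xi{g'-g}^2\le Cs^2,\label{eq:b}\\
\big|e_w\E_0\ip\xi{g'-g}-\theta\big|\le C(s+s^2)/\sqrt n .\label{eq:c}
\end{gather}
\end{lemma}

\begin{proof}
On $B$ everything follows from \eqref{eq:mom} and $\|g'-g\|\le2$. So fix a state outside $B$, where $s=n/\|Z\|$ and $\theta Hz=e_wg$. In this proof all $L^k$ norms are conditional on that state.

Write $U_i=N_ig+V_i$ with $V_i\perp g$. The vector $N=(N_1,\dots,N_\lambda)$ is standard normal and independent of $V=(V_i)$. The children are ranked like the numbers $N_i+E_i$, where
\[
E_i=\frac{\ip{U_i}{HU_i}-n}{2\|w\|\,\|HZ\|}.
\]
The numerator is at most $(1+N_i^2)\big(|\ip{V_i}{HV_i}-n|+|\ip{Hg}{V_i}|+\kappa\big)$ in absolute value. Hence $|E_i-E_j|\le T(1+\|N\|^2)$ for a function $T$ of $V$ with $\|T\|_2\le Cs/\sqrt n$.

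Let $M$ be the event that this ranking differs from that of the $N_i$. On $M$ some pair $i\ne j$ has $|N_i-N_j|\le T(1+\|N\|^2)$. In the shell $l\le\|N\|<l+1$, this condition defines a set of volume at most $CT(l+1)^{\lambda+1}$. Summing over $l$ against the Gaussian density gives $\E_0[(1+\|N\|^2)\mathbf 1_M\mid V]\le CT$. So for every function $W\ge0$ of $V$,
\begin{equation}\label{eq:mis}
\E_0\big[W(1+\|N\|^2)\mathbf 1_M\big]\le C\|W\|_2\,s/\sqrt n .
\end{equation}
The step $\xi^\circ$ selected by ranking the $N_i$ equals $\xi$ off $M$. It has $\E_0\xi^\circ=-e_wg$ and $\E_0\|\xi^\circ\|^2=n-1+\E\zeta^2$. For a unit vector $v$, both $|\ip v\xi|$ and $|\ip v{\xi^\circ}|$ are at most $W(1+\|N\|^2)$ with $W=1+\sum_i|\ip v{V_i}|$, and $\|W\|_2\le C$. The same bound holds for $|\|\xi\|^2-n|$ and $|\|\xi^\circ\|^2-n|$ with
\[
W=1+\max_\tau\Big|\big\|\textstyle\sum_iw_iV_{\tau(i)}\big\|^2/\|w\|^2-n\Big|,\qquad\|W\|_2\le C\sqrt n .
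\]
Thus \eqref{eq:mis} gives \eqref{eq:a}.

Next, $g'=(g+u)/\|g+u\|$ with $u=H\xi/\|HZ\|$. We have
\[
\|g'-g\|\le2\|u\|,\qquad\|g'-g-u+\ip ugg\|\le C\|u\|^2 .
\]
The second bound is Taylor's formula for $\|u\|\le1/2$ and is trivial otherwise. By \eqref{eq:mom}, for each $k$ we have $\|\xi\|_k\le C\sqrt n$, $\|u\|_k\le Cs/\sqrt n$ and $\|\ip vu\|_k\le C\|v\|s/n$. These give \eqref{eq:b}. They also give \eqref{eq:c}, because $e_w\E_0\ip\xi u=e_w(n+O(\sqrt n))/\|HZ\|=\theta+O(s/\sqrt n)$.
\qed\end{proof}

\begin{lemma}\label{lm:path}
We have $\|P\|_4\le C$, $\E[P^2s^2]\le C(1+\E s^2)$ and $\|D\|_4\le C\sqrt{n/c}$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lm:dom}, $\E_t\exp\ip v{\xi_t}$ is at most $\lambda!\exp(\|v\|^2/2)$, and at most $1+C\|v\|$ if $\|v\|\le1$. So it is always at most $\exp(C\|v\|+\|v\|^2/2)$. Since $p=b\sum_{j\ge0}a^j\xi_{-1-j}$, successive conditioning and Fatou's lemma give
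\[
\E\exp\ip vp\le\exp\big(C\|v\|b/c+\|v\|^2/2\big),\qquad\text{where }b/c\le\sqrt n .
\]
Take a $1/2$-net of the unit sphere with at most $5^n$ points $u$, so that $\|p\|\le2\max_u\ip up$. Summing the last bound over $v=\sqrt n\,u$ gives $\E\exp(nP/2)\le\exp(C_0n)$ for a constant $C_0\ge1$. Hence $\Pr(P>x)\le\exp(-nx/4)$ for $x\ge4C_0$. As $s^2\le n$, the first two claims follow. Finally,
\begin{equation}\label{eq:D}
D'=a^2D+Q,\qquad Q=2ab\ip p\xi+b^2(\|\xi\|^2-n),
\end{equation}
and $\|Q\|_4\le C\sqrt{cn}$ by \eqref{eq:mom}. Stationarity gives $b^2\|D\|_4\le\|Q\|_4$.
\qed\end{proof}

\subsection{Study of the step-size change}

The step-size reacts to selection with a delay of about $1/c$ iterations. We remove the delay by adding a small corrector to $\ln\sigma_t$, as in the perturbed test function method \cite{Ku}. The corrector is built from $D$ and $q$, the two path statistics followed in \cite{AB}:
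\[
\psi=\frac1{dn}\Big(\frac{ca^2}{2b^2}D-\frac{ae_w}bq\Big),\qquad J=dn\big(\ln\eta(p')+\psi'-\psi\big).
\]
For $c\le1/2$ we have $\frac1{16}\le\frac{ca^2}{2b^2}\le\frac12$ and $|q|/(bn)\le\eps P$. So $d\psi\ge P^2/16-1/2-e_w\eps P$. Together with Lemma~\ref{lm:path}, this shows
\begin{equation}\label{eq:psi}
\psi\ge-C,\qquad\|\psi\|_2\le C\eps,\qquad\E J=dnr .
\end{equation}

\begin{lemma}\label{lm:J}
We have $\E s^2\le C$, $\E J^2=o(n)$ and $\E\big|\E_0J-(e_w^2-\theta)\big|\to0$. In particular
\begin{equation}\label{eq:rtheta}
dnr=e_w^2-\E\theta+o(1).
\end{equation}
\end{lemma}

\begin{proof}
We first expand $J$. We have
\begin{equation}\label{eq:q}
q'=aq+b\ip\xi g+a\ip p{g'-g}+b\ip\xi{g'-g}.
\end{equation}
Combining this with \eqref{eq:R} and \eqref{eq:D} gives the identity
\begin{align*}
J-R'={}&\frac{ca}b\ip p{\xi+e_wg}+\frac c2(\|\xi\|^2-n)-ae_w\ip\xi g\\
&-\frac{a^2e_w}b\ip p{g'-g}-ae_w\ip\xi{g'-g}.
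\end{align*}
By Lemma~\ref{lm:step}, the conditional means of these five terms are, in order,
\begin{gather*}
O(\sqrt c\,Ps),\qquad O(c+cs),\qquad e_w^2+O(c+s/\sqrt n),\\
O\big(P(s+s^2)/\sqrt{cn}\big),\qquad-\theta+O\big(cs+(s+s^2)/\sqrt n\big).
\end{gather*}
Their conditional second moments are at most $C$ times $cnP^2$, $c^2n$, $1$, $P^2(s+s^2)^2/(cn)$ and $s^2$. Put $S=1+\E s^2$, which is finite. Using $(s+s^2)^2\le2n(1+s^2)$ and Lemma~\ref{lm:path}, we obtain
\begin{equation}\label{eq:Jb}
\E\big|\E_0(J-R')-(e_w^2-\theta)\big|\le C\eps S,\quad\E(J-R')^2\le Cn\eps^2S,\quad\|R'\|_2\le C .
\end{equation}
Since $\theta\ge0$, it follows that $nr\le C+C\eps S$.

We now bound $S$, using that an oversized step moves the parent away from the optimum. Let $y=\ip\xi Z/\|Z\|$ and
\[
\Lambda=\ln\frac{\|X'\|^2}{\|X\|^2}=\ln\Big(1+\frac{2y}{\|Z\|}+\frac{\|\xi\|^2}{\|Z\|^2}\Big)\ge2\ln\Big|1+\frac y{\|Z\|}\Big| .
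\]
By Lemma~\ref{lm:dom}, for $x\le1/2$ the event $|1+y/\|Z\||\le x$ has conditional probability at most $Cx\|Z\|\exp(-\|Z\|^2/8)\le Cx$. So the negative part of $\Lambda$ has a bounded conditional second moment. The ergodic theorem and Theorem~\ref{th:hom} then give $\E\Lambda=2r$.

The event $\{\|\xi\|^2\ge n/2,\ |y|\le\sqrt n/8\}$ fails with conditional probability at most $C\exp(-n/C)$. On this event the function $x\mapsto-2|y|x+nx^2/2$ increases for $x\ge1/\sqrt n$. Therefore
\[
\Lambda\ge\ln(1+u),\qquad u=-\frac{2|y|s}n+\frac{s^2}{2n}\in\Big[-\frac14,\frac12\Big],
\]
and $\ln(1+u)\ge u-|u|/2\ge(s^2/4-3|y|s)/n$. Off the event we apply the Cauchy--Schwarz inequality to the negative part of $\Lambda$. Altogether $2nr\ge\E s^2/8-C\,\E s-C$. Comparing with the upper bound on $nr$ gives $S\le C+C\sqrt S+C\eps S$, hence $S\le C$.

In view of \eqref{eq:Jb} and \eqref{eq:R}, it remains to show that $c\,\E D^2=o(n)$. From \eqref{eq:q}, \eqref{eq:b} and stationarity, $c\|q\|_1\le C(\sqrt c+n^{-1/2})$, so $\|q\|_1=o(\sqrt n)$. As $\|q\|_4\le C\sqrt n$, interpolation gives $\|q\|_2=o(\sqrt n)$. By \eqref{eq:a}, $|\E_0Q|\le C\sqrt c\,(|q|+Ps+1+s)$, so $\|\E_0Q\|_2=o(\sqrt{cn})$. Squaring \eqref{eq:D} gives
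\[
c\,\E D^2\le(1-a^4)\E D^2=2a^2\E[D\,\E_0Q]+\E Q^2\le\sqrt{n/c}\;o(\sqrt{cn})+Ccn=o(n),
\]
as required.
\qed\end{proof}

Stationarity now yields one identity for each quadratic test function.

\begin{lemma}\label{lm:id}
Fix $K\ge1$. Let $k=k_n\in[1/K,K]$, and let $A=A_n$ be symmetric positive semidefinite, commute with $H$, and satisfy $\|A\|\le K$. With $m=\ip z{Az}$,
\begin{equation}\label{eq:id}
2nr=\E\,\frac{\frac1n\Tr A-2\theta\ip z{AHz}+2k(e_w^2-\theta)/d}{m+k}+o(1).
\end{equation}
\end{lemma}

\begin{proof}
Here constants may depend on $K$. Put $\tilde k=k\exp(2\psi)$, which is at least $1/C$ by \eqref{eq:psi}. Let $\Phi=\ln(m+\tilde k)$ and
\[
m^+=\ip{z+\tfrac\xi n}{A(z+\tfrac\xi n)},\quad v=\frac{m^+-m}{m+\tilde k},\quad\omega=\frac{\tilde k}{m+\tilde k},\quad\omega^+=\frac{\tilde k}{m^++\tilde k}.
\]
Since $\eta(p')^2(m'+\tilde k')=m^++\tilde k\exp(2J/(dn))$, we have
\begin{equation}\label{eq:split}
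2\ln\eta(p')+\Phi'-\Phi=\ln(1+v)+\ln\Big(1-\omega^++\omega^+\exp\frac{2J}{dn}\Big).
\end{equation}
The bounds below show that the right side is integrable, so by \eqref{eq:cob} its mean is $2r$.

We have $m^+-m=2\ip{Az}\xi/n+\ip\xi{A\xi}/n^2$ and $\|Az\|\le\sqrt{Km}\le C(m+\tilde k)$. So $\|v\|_4\le C/n$ by \eqref{eq:mom}. Also $m\le2m^++2K\|\xi\|^2/n^2$, hence
\[
0\le v-\ln(1+v)\le\frac{v^2}{1+v}\le Cv^2(1+\|\xi\|^2/n^2).
\]
With \eqref{eq:a}, \eqref{eq:mom} and $\E s\le C$ we get
\[
n\,\E\ln(1+v)=\E\,\frac{\frac1n\Tr A-2\theta\ip z{AHz}}{m+\tilde k}+o(1).
\]
The second derivative of $x\mapsto\ln(1-\omega^++\omega^+\exp x)$ lies in $[0,1/4]$, and $|\omega^+-\omega|=\omega^+|v|\le|v|$. So $n$ times the last term of \eqref{eq:split} equals $2\omega J/d+O(|vJ|+J^2/n)$. By Lemma~\ref{lm:J} its mean is $\frac2d\E[\omega(e_w^2-\theta)]+o(1)$.

This proves \eqref{eq:id} with $\tilde k$ in place of $k$. Since $0\le\ip z{AHz}\le\kappa m$, the derivative of the fraction in \eqref{eq:id} with respect to $\ln k$ is bounded by $C(1+\theta)$ for $k\ge1/C$. Replacing $\tilde k$ by $k$ therefore costs at most $C\,\E[(1+\theta)|\psi|]\le C\eps$.
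\qed\end{proof}

\subsection{Geometric convergence and its rate}

For a probability measure $\nu$ on $[1/\kappa,\kappa]$ with mean one, let $h_\nu=\min\supp\nu$ and define
\begin{equation}\label{eq:gamma}
\gamma(\nu)=\sup\Big\{\gamma\in[0,h_\nu):\int\frac{h^2\,\nu(\mathrm dh)}{h-\gamma}\le2(1-d\gamma)\Big\},\quad
\rho(\nu)=\frac{e_w^2\,\gamma(\nu)}{1-d\,\gamma(\nu)} .
\end{equation}
The integral increases with $\gamma$, so the inequality holds, strictly, for all $0\le\gamma<\gamma(\nu)$. The integral lies between $1$ and $(1-\gamma/h_\nu)^{-1}$. The first of these bounds gives $1-d\gamma(\nu)\ge1/2$, and the second gives $\gamma(\nu)\ge h_\nu/(2+2dh_\nu)$. Hence
\begin{equation}\label{eq:rho}
\frac{e_w^2h_\nu}{2+dh_\nu}\le\rho(\nu)\le2e_w^2h_\nu .
\end{equation}

\begin{theorem}\label{th:quad}
Assume {\rm(Q)}. Let $\nu_n$ be the empirical distribution of the eigenvalues of $H_n$, and let $r_n$ be the common almost sure limit of $\frac1t\ln\|X_t\|$ and $\frac1t\ln\sigma_t$.
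\begin{enumerate}
\item[(i)] We have $-C\le nr_n\le-\rho(\nu_n)+o(1)$. In particular, for large $n$ the CSA-ES converges geometrically to the optimum from every initial condition.
\item[(ii)] If $\nu_n\to\nu$ weakly, then $\liminf nr_n\ge-\rho(\nu)$. If moreover $\liminf h_{\nu_n}\ge\gamma(\nu)$, for instance if $h_{\nu_n}\to h_\nu$, then
\[
\lim_{n\to\infty}nr_n=-\rho(\nu).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The lower bound follows from \eqref{eq:rtheta} and $\E\theta\le C$. For the upper bound, fix $0<\delta<1/(2\kappa+2d)$ and put
\[
\gamma=\gamma(\nu_n)-\delta>0,\quad\beta=1-d\gamma\in[\tfrac12,1],\quad A=H^2(H-\gamma I_n)^{-1},\quad k=d\beta/e_w^2 .
\]
Then $\|A\|\le\kappa^2/\delta$, $\frac1n\Tr A\le2\beta$ and $AH=H^2+\gamma A$. The numerator in \eqref{eq:id} is thus at most
\[
-2\gamma\theta(m+k)+\Big[4\beta-2\theta\|Hz\|^2-\frac{2\beta^2\theta}{e_w^2}\Big].
\]
Off $B$ we have $\theta\|Hz\|^2=e_w^2/\theta$, and the bracket equals $-2(e_w/\sqrt\theta-\beta\sqrt\theta/e_w)^2\le0$. On $B$ it is at most $4$, and $\Pr(B)\le\E s^2/n\to0$. So Lemma~\ref{lm:id} and \eqref{eq:rtheta} give
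\[
nr_n\le-\gamma\,\E\theta+o(1)=-\gamma(e_w^2-dnr_n)+o(1),
\]
that is, $nr_n\le-e_w^2\gamma/(1-d\gamma)+o(1)$. Letting $\delta\to0$ proves the bound. By \eqref{eq:rho}, $\rho(\nu_n)\ge e_w^2/(2\kappa+d)$, so $r_n<0$ for large $n$.

(ii) Consider any subsequence along which $nr_n\to-\bar\rho$. By (i), $\bar\rho>0$, and by \eqref{eq:rtheta}, $\E\theta\to\bar\theta=e_w^2+d\bar\rho$. Put $\bar\gamma=\bar\rho/\bar\theta$. Then $e_w^2/\bar\theta=1-d\bar\gamma$ and $\bar\rho=e_w^2\bar\gamma/(1-d\bar\gamma)$. So the first claim amounts to $\bar\gamma\le\gamma(\nu)$.

Cover $[1/\kappa,\kappa]$ by finitely many consecutive intervals $L_j=(t_{j-1},t_j]$ whose endpoints are positive and are not atoms of $\nu$. Keep only those with $\nu(L_j)>0$. Let $\Pi_j$ be the spectral projector of $H$ on $L_j$, and put
\[
m_j=\|\Pi_jz\|^2,\qquad Y_j=t_j\theta+(e_w^2-\theta)/d .
\]
Fix $k>0$. Apply \eqref{eq:id} with $A=\Pi_j$, substitute \eqref{eq:rtheta} on its left side, and use $\ip z{\Pi_jHz}\le t_jm_j$. This gives
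\begin{equation}\label{eq:bin}
\nu_n(L_j)\,\E\frac1{m_j+k}\le2\,\E\Big[Y_j\Big(1-\frac k{m_j+k}\Big)\Big]+o(1).
\end{equation}
We have $\|Y_j\|_2\le C$ independently of $k$, and $\E Y_j\to\bar\theta(t_j-\bar\gamma)$. So \eqref{eq:bin} first shows that $\limsup_n\E[k/(m_j+k)]=O(k)$ as $k\to0$. Inserting this into \eqref{eq:bin} by the Cauchy--Schwarz inequality, we get
\[
\limsup_n\E\frac1{m_j+k}\le\frac{2\bar\theta(t_j-\bar\gamma)}{\nu(L_j)}+O(\sqrt k).
\]
On the other hand $\sum_jt_{j-1}^2\theta^2m_j\le\theta^2\|Hz\|^2\le e_w^2$. Along a further subsequence we thus have $\E[\theta^2m_j]\to M_j$, with $\sum_jt_{j-1}^2M_j\le e_w^2$. In the inequality
\[
(\E\theta)^2\le\E[\theta^2(m_j+k)]\;\E\frac1{m_j+k}
\]
let $n\to\infty$ and then $k\to0$. We obtain $\bar\theta\,\nu(L_j)\le2M_j(t_j-\bar\gamma)$. Therefore $t_j>\bar\gamma$ for every $j$ kept, and
\[
\sum_j\frac{t_{j-1}^2\,\nu(L_j)}{t_j-\bar\gamma}\le\frac{2e_w^2}{\bar\theta}=2(1-d\bar\gamma).
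\]
Let the mesh tend to zero. We find $\bar\gamma\le h_\nu$, and every $\gamma\in[0,\bar\gamma)$ satisfies the inequality in \eqref{eq:gamma}. Hence $\bar\gamma\le\gamma(\nu)$.

Finally, suppose $\liminf h_{\nu_n}\ge\gamma(\nu)$ and let $0\le\gamma<\gamma(\nu)$. The supports of the $\nu_n$ eventually stay away from $\gamma$, so the strict inequality in \eqref{eq:gamma} for $\nu$ passes to $\nu_n$. Thus $\liminf\rho(\nu_n)\ge\rho(\nu)$, and (i) gives the matching upper bound.
\qed\end{proof}

\begin{corollary}
On the sphere $f(x)=\|x\|^2$, if $c\to0$ and $cn\to\infty$, then
\[
\lim_{n\to\infty}nr_n=-\frac{e_w^2}{1+\sqrt{1+d^2}} .
\]
For $d=1$ this is $-(\sqrt2-1)e_w^2$, the value predicted in {\rm\cite{AB}}.
\end{corollary}

\begin{proof}
Here $\nu_n$ is the point mass at $1$, and $\gamma(\nu_n)$ solves $2(1-\gamma)(1-d\gamma)=1$. So $x=\rho(\nu_n)/e_w^2$ is the positive root of $d^2x^2+2x=1$.
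\qed\end{proof}

\section{Summary}\label{sec:sum}

With cumulation, geometric growth of the step-size on linear functions implies geometric divergence of the parent there (Theorem~\ref{th:lin}). It also implies a common rate for step-size and parent on all smooth homogeneous functions with a unique minimizer (Theorem~\ref{th:hom}). Both statements hold in every dimension. On convex quadratic functions of bounded condition number and large dimension the algorithm converges linearly, at a rate of order $1/n$ governed by \eqref{eq:gamma} (Theorem~\ref{th:quad}). This covers $d=1$ and every $c=n^{-\alpha}$ with $0<\alpha<1$, including the usual choice $c=1/\sqrt n$. The limit does not depend on $\alpha$ or on the step-size rule.

Three questions are not settled here. We do not obtain the sign of the rate in small dimension, and our threshold on $n$ is not explicit. The borderline case of $c$ proportional to $1/n$, used in current versions of the CMA-ES, lies outside (Q). When a vanishing fraction of the eigenvalues stays below $\gamma(\nu)$, Theorem~\ref{th:quad} proves convergence, but its two bounds on the rate need not agree.

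\end{document}
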